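\documentclass[11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{algo}{Algorithm}
\newtheorem{as}{Assumption}

\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\Reg{{\rm Reg}}
\def\dv{{\rm div}}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\EB{\widehat{\mu}^{\rm EB}}
\def\muo{\widehat{\mu}^{0}}
\def\mus{\widehat{\mu}^{\ast}}
\def\mut{\widetilde{\mu}}
\def\that{\widehat{t}}
\def\Ah{\widehat{A}}
\def\cC{\mathcal{C}}
\def\cT{\mathcal{T}}
\def\cP{\mathcal{P}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}

\title{{\bf Adaptive Estimators that Dominate Empirical Bayes\\
in Poisson-gamma and Fay-Herriot Models\\ with Many Areas}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-1cm}\noindent
{\large\bf Abstract.}\ \
The usual empirical Bayes (EB) estimator of small area means uses a conjugate prior fitted by maximum likelihood.
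More flexible priors, such as the uncertain prior that removes the random effect in some areas, can do much better, but they carry no guarantee against doing worse.
We show that the gain and the guarantee can be had together.
We treat the Poisson-gamma and Fay-Herriot models with covariates and unequal area sizes, for a bounded nondegenerate design with an intercept and a sufficiently large number $m$ of areas.
We construct an estimator whose total mean squared error is strictly smaller than that of the EB estimator at every vector of area means.
The same estimator is within $O((\log m)^7)$ of the total Bayes risk.
This holds uniformly over uncertain priors and over all random effect distributions obeying a given exponential tail bound, when the hyperparameters are bounded.
In contrast, the EB estimator misses the Bayes risk by order $m$ under each fixed nondegenerate uncertain prior.
For Poisson counts with unit exposures and no covariates the bound improves to $O((\log m)^3)$, which is the minimax rate among all estimators.

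\section{Introduction}
Two area-level models account for much of the practice of small area estimation.
For continuous data one uses the model of Fay and Herriot (1979), and for counts the Poisson-gamma model, familiar in disease mapping from Clayton and Kaldor (1987).
In both, a direct estimate $y_i$ with known size $n_i$ has mean $\mu_i$, and $\mu_i$ has a conjugate prior centred at a synthetic mean $m_i$ determined by covariates.
Fitting the prior by maximum likelihood gives the usual empirical Bayes (EB) estimator
$$
\EB_i=\widehat m_i+\frac{n_i}{n_i+\widehat\nu}(y_i-\widehat m_i),\qquad i=1,\ldots,m.
$$

The conjugate prior may describe the areas poorly.
Datta, Hall and Mandal (2011) proposed testing whether random effects are needed at all.
Datta and Mandal (2015) let each random effect be present only with probability $p$.
Sugasawa, Kubokawa and Ogasawara (2017) carried this uncertain prior over to count data and proposed the empirical uncertain Bayes estimator.
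In their simulations it gains considerably on $\EB$ when $p<1$ and is about as good when $p=1$.
They also examined, again numerically, what happens when the distribution of the random effects is misspecified.

Those experiments bear on the question that any user of $\EB$ will ask before replacing it.
Can one obtain the benefit of a flexible prior without ever doing worse than the usual estimator?
We consider the strongest form of this question.
The new estimator must have smaller total mean squared error than $\EB$ at \emph{every} fixed vector $\mu=(\mu_1,\ldots,\mu_m)^t$, and hence under every model for the area means, however misspecified or dependent.
It must also nearly attain the Bayes risk, both for uncertain conjugate priors and for random effects with an unknown light-tailed distribution.

We prove that such an estimator exists in both models, for bounded nondegenerate designs with an intercept and all sufficiently large $m$ (Theorems \ref{thm:dom} and \ref{thm:reg}).
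Its total regret is at most a power of $\log m$, while that of $\EB$ is at least of order $m$ under a fixed uncertain prior with $0<p<1$ (Proposition \ref{prop:EB}).
For Poisson counts with unit exposures and no covariates, the regret has the minimax order $(\log m)^3$.
In that case the requirement of dominating $\EB$ costs nothing in the rate.

The two requirements have been studied separately.
Classical dominance results for counts improve on the direct estimator (Clevenson and Zidek, 1975; Ghosh, Hwang and Tsui, 1983).
Improving on a shrinkage estimator is harder.
For normal data with equal variances, Kubokawa (1991) and Maruyama and Takemura (2025) improved on the James-Stein rule, and Shao and Strawderman (1994) improved on its positive part.
These improvements are spherically symmetric and do not learn the shape of the prior.
The complete class theorems of Brown (1971) and Brown and Farrell (1985) lead one to expect that $\EB$ is inadmissible, but they do not say how large an improvement can be.

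On the other side, the nonparametric approach of Robbins (1956) has polylogarithmic total regret.
See Jiang and Zhang (2009), Jiang (2020) and Ghosh, Ignatiadis, Koehler and Lee (2025) for normal data, and Brown, Greenshtein and Ritov (2013), Polyanskiy and Wu (2021) and Jana, Polyanskiy, Teh and Wu (2023) for counts.
These results do not assert dominance over $\EB$.
Trippe, Deshpande and Broderick (2024) switch from a default estimator to an alternative when a confidence bound on the difference of losses favours it.
Their guarantee concerns the probability of a harmful switch, and does not give dominance in risk.

Our estimator also uses a preliminary test.
Such a test errs with positive probability at every $\mu$, so exact dominance needs a reserve of risk that covers these errors on the whole parameter space.
The main step of the paper, Theorem \ref{thm:slack}, shows that $\EB$ has such a reserve, of polynomial size.
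For counts the argument combines two facts.
First, $\EB$ violates an identity satisfied by all Bayes rules on certain data sets with a bounded total count, which yields a gain when the means are very small.
Second, $\EB$ preserves the total count, and this lets us transfer the gain to means of any size.
For normal data the gain arises where the estimated variance reaches zero, and it is transferred by the heat equation.
The idea of moving risk across the parameter space in this way goes back to Brown (1971) and, for a Poisson mean, to Johnstone (1984).

Section \ref{sec:method} describes the models and the estimator, and Section \ref{sec:risk} evaluates its risk.
Section \ref{sec:conc} discusses limitations.
The technical proofs are in the Appendix.

\section{Improved Empirical Bayes Methods}\label{sec:method}

\subsection{Model setup and the usual EB estimator}
Given $\mu$, let $y_1,\ldots,y_m$ be independent and follow one of the models
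\begin{align*}
{\rm (P)}\quad & z_i=n_iy_i\sim{\rm Po}(n_i\mu_i), && \mu\in(0,\infty)^m, && m_i=\exp(x_i^t\beta),\\
{\rm (N)}\quad & y_i\sim N(\mu_i,1/n_i), && \mu\in\mathbb{R}^m, && m_i=x_i^t\beta,
\end{align*}
where $n_i>0$ and $x_i\in\mathbb{R}^q$ are known.
Write $\tau=1/\nu\ge0$.
The conjugate prior of $\mu_i$ is the gamma distribution with shape $m_i/\tau$ and scale $\tau$ in (P), and $N(m_i,\tau)$ in (N).
For $\tau=0$ it is the point mass at $m_i$.
The Bayes rule is
\begin{equation}\label{lin}
(n_i\tau y_i+m_i)/(1+n_i\tau),\qquad i=1,\ldots,m.
\end{equation}
The estimator $\EB$ substitutes a maximizer $(\widehat\beta,\widehat\tau)$ of the marginal likelihood over $\mathbb{R}^q\times[0,\infty)$.
In (N) we also allow restricted maximum likelihood (REML) for $\tau$, with generalized least squares for $\beta$.
In (P) the supremum need not be attained, and $\EB$ is then any limit point of (\ref{lin}) along a maximizing sequence.
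Such limit points exist by Step 1 of Appendix A1.

\begin{as}\label{as}
The dimension $q$ is fixed, and there are positive constants $\underline n,\overline n,\overline x,\underline\la$ such that
\begin{itemize}
\item[{\rm (i)}] $\underline n\le n_i\le\overline n$ for all $i$;
\item[{\rm (ii)}] the first component of $x_i$ is $1$, and $|x_i|\le\overline x$, for all $i$;
\item[{\rm (iii)}] the smallest eigenvalue of $m^{-1}\sum_{i=1}^m x_ix_i^t$ is at least $\underline\la$.
\end{itemize}
\end{as}

Here $|\cdot|$ is the Euclidean norm.
The loss of an estimator $\delta$ is $L(\delta)=|\delta-\mu|^2$, and its risk is $R(\mu,\delta)=\E_\mu L(\delta)$.
For a prior $\pi$ with Bayes risk $r(\pi)$, the regret is
$$
\Reg(\pi,\delta)=\E_\pi L(\delta)-r(\pi).
$$
These are totals over the $m$ areas.
For a fixed $B>0$, let $\cP_B$ consist of the following priors, under which the $\mu_i$ are independent and $|\beta|\le B$.
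\begin{itemize}
\item[(U)] \emph{Uncertain priors.}
With probability $1-p$ we have $\mu_i=m_i$, and with probability $p$ the mean $\mu_i$ is drawn from the conjugate prior.
Here $0\le p\le1$ and $0\le\tau\le B$.
\item[(G)] \emph{General random effects.}
We have $\mu_i=m_iu_i$ with $u_i\ge0$ in (P), and $\mu_i=m_i+u_i$ in (N).
The $u_i$ have an arbitrary common distribution with $P(|u_i|>s)\le2e^{-s/B}$ for all $s>0$.
A Poisson variable with mean zero is understood to be zero.
\end{itemize}
Class (U) is that of Sugasawa et al.\ (2017), with its boundary and singular points included.
Class (G) allows an atom at the synthetic mean together with any light-tailed distribution for the remaining areas.

Throughout, $c$ and $C$ are positive constants that may change from line to line.
They depend only on $B$ and the constants in Assumption \ref{as}.
All statements are for $m\ge m_0$, where $m_0$ depends on the same quantities.

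\subsection{A uniform improvement of polynomial size}\label{sec:slack}
In (P) we need a family of small sets of areas that resemble the whole design.
Put $\varpi_i=n_i/\sum_jn_j$.
Let $\ep_0$ be a small constant and $k_0$ a large integer, both chosen in Appendix A1.
Partition $\{|x|\le\overline x\}\times[\underline n,\overline n]$ into finitely many cells of diameter at most $\ep_0/2$, and assign area $i$ to the cell containing $(x_i,n_i)$.
For each cell $a$ let
$$
k_a=\Big\lfloor k_0\sum_{i\in a}\varpi_i\Big\rfloor,\qquad k=\sum_ak_a .
$$
A cell with $k_a\ge1$ contains at least $cm$ areas.
Let $\cC$ be the family of sets $I$ having exactly $k_a$ areas from each cell $a$.
Define
$$
\omega(\mu)=\sum_{I\in\cC}\prod_{i\in I}n_i\mu_i\ \ \text{in (P)},\qquad \omega(\mu)=1\ \ \text{in (N)},\qquad H=m+|\mu|^2 .
$$
Note that $\omega>0$ on the parameter space.

\begin{thm}\label{thm:slack}
Under Assumption \ref{as}, in either model, there is a constant $\kappa$ such that for $m\ge m_0$ there is an estimator $\muo$ with $|\muo-\EB|\le m^{-2}$ and
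$$
R(\mu,\muo)\le R(\mu,\EB)-\omega(\mu)H^{-\kappa}\qquad\text{for all }\mu .
$$
\end{thm}

The estimator has the form $\muo=\EB+\epsilon K^tv(z)$ with $z=Ky$.
The matrix $K$ has bounded norm.
It is ${\rm diag}(n_1,\ldots,n_m)$ in (P) and a matrix of error contrasts in (N).
Put $d=K\EB$ and
$$
\Gamma(v)=\E_\mu\big[v(z)^t(K\mu-d)\big].
$$
Then $R(\mu,\muo)-R(\mu,\EB)=-2\epsilon\Gamma(v)+\epsilon^2\E_\mu|K^tv|^2$.
Theorem \ref{thm:slack} therefore follows, with $\epsilon$ a sufficiently large fixed power of $1/m$, once we find a function $v$ such that for all $\mu$
\begin{equation}\label{goal}
|v|\le m^C,\qquad \E_\mu|v|^2\le m^C\,\Gamma(v),\qquad \Gamma(v)\ge\omega(\mu)H^{-C}.
\end{equation}
Appendices A1 and A2 construct $v$ for the two models.

\subsection{The preliminary test estimator}\label{sec:algo}
Let $T=B_1\log m$, where $B_1\ge1$ is a sufficiently large constant.
In bounds expressed through $T$, the constants $c$ and $C$ do not depend on $B_1$.
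For a vector $\delta$, let $[\delta]$ have components $\min(\delta_i,2T)$ in (P), and let $[\delta]=\delta$ in (N).

By a \emph{rule} we mean a list $t=(t_1,\ldots,t_m)$ of nonrandom functions of one variable.
In expressions such as $|t|$ and $L(t)$, it stands for the vector $(t_1(y_1),\ldots,t_m(y_m))^t$.
The next lemma, proved in Appendix A3, provides a grid $\cT_0$ of conjugate Bayes rules and a grid $\cT_1$ of Bayes rules for $\cP_B$.

\begin{lem}\label{lem:net}
Under Assumption \ref{as} there is a family of rules $\cT=\cT_0\cup\cT_1$, with $\#\cT_0\le m^C$ and $\log\#\cT_1\le CT^3$, that has the following properties.
\begin{itemize}
\item[{\rm (a)}]
In {\rm (P)}, $0\le t_i\le2T$, and $t_i(y)=0$ for $y>T$.
In {\rm (N)}, $t_i$ is analytic on $|{\rm Im}\,y|\le c/T$, and $|t_i(y)|\le C(T+|y|)$ there.
\item[{\rm (b)}]
Whenever $\max_i|y_i|\le T$, some $t\in\cT_0$ satisfies $|t-[\muo]|\le1/m$.
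\item[{\rm (c)}]
For each $\pi\in\cP_B$, some $t\in\cT_1$ satisfies $\E_\pi[L(t);\max_i|y_i|\le T]\le r(\pi)+1$.
\end{itemize}
\end{lem}

Define
$$
\mathcal{S}_it_i(y)=y\,t_i(y-1/n_i)\ \ \text{in (P)},\qquad \mathcal{S}_it_i(y)=y\,t_i(y)-t_i'(y)/n_i\ \ \text{in (N)},
$$
where the first expression is zero at $y=0$.
By the identities of Hudson (1978) and Stein (1981), $\mathcal{S}_it_i(y_i)$ and $\mu_it_i(y_i)$ have the same expectation.
Put
$$
U(t)=\sum_{i=1}^m\{t_i(y_i)^2-2\mathcal{S}_it_i(y_i)\},\qquad V(t)=\sum_{i=1}^m\{\mathcal{S}_it_i(y_i)-\mu_it_i(y_i)\}.
$$
Then $U(t)$ is observable, $V$ is linear in $t$, and
\begin{equation}\label{LUV}
L(t)=|\mu|^2+U(t)+2V(t).
\end{equation}

We combine the rules by the $Q$-aggregation device of Dai, Rigollet and Zhang (2012); see also Bellec (2018).
For a probability vector $w$ on $\cT$, let $t^w=\sum_{t\in\cT}w_tt$.
Let $\widehat w$ be a measurable minimizer of
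$$
\Phi(w)=U(t^w)+\frac12\sum_{t\in\cT}w_t|t-t^w|^2,
$$
and put $\that=t^{\widehat w}$.
The function $\Phi(w)$ equals $|t^w|^2/2$ plus a linear function of $w$.
Hence its value at the vertex $t$ exceeds its minimum by at least $|t-\that|^2/2$, which gives
\begin{equation}\label{Q}
\Delta(t)\equiv U(t)-U(\that)\ge\frac12\sum_{t'}\widehat w_{t'}|t-t'|^2\qquad\text{for all }t\in\cT .
\end{equation}

Let $S$ be the event that $\max_i|y_i|\le T$ and, in (P), that every cell $a$ contains at least $2k_a$ areas with a positive count.
Let $\rho=B_2T^7$, where $B_2$ is a sufficiently large constant.

\begin{algo}[The estimator $\mus$]\label{algo}\ 
\begin{itemize}
\item[1.] If $S$ does not occur, set $\mus=\muo$.
\item[2.] Otherwise let $t^0$ be a rule in $\cT_0$ nearest to $[\muo]$, and compute $\that$ and $\Delta(t^0)$.
\item[3.] Set $\mus=\that$ if $\Delta(t^0)>6\rho$, and $\mus=[\muo]$ if not.
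\end{itemize}
\end{algo}

\subsection{An example: balanced Poisson counts}\label{sec:bal}
In (P) with $q=1$ and $n_i=1$ for all $i$, the procedure can be simplified and sharpened.
Replace $\cT$ by the convex family of all rules that use in every area one function $t$ with values in $[0,2T]$, vanishing for $y>T$.
This family contains the grids $\cT_0$ and $\cT_1$ constructed in Appendix A3.
Let $N_y$ be the number of areas with count $y$.
Then
$$
U(t)=\sum_{y\le T}\{N_y\,t(y)^2-2(y+1)N_{y+1}\,t(y)\}.
$$
We take $\that$ to be its minimizer, which is the truncated estimator of Robbins (1956),
$$
\that(y)=\min\{2T,\ (y+1)N_{y+1}/N_y\},\qquad y\le T,
$$
with $0/0=0$.
By convexity, (\ref{Q}) holds with $\widehat w$ the point mass at $\that$.
Algorithm \ref{algo} with this $\that$ and with $\rho=B_2T^3$ will be called the \emph{balanced version}.

\section{Risk Evaluation of the Proposed Estimator}\label{sec:risk}

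\subsection{Dominance over the usual EB estimator}
The following lemma controls the error in the estimated losses.
It is proved in Appendix A4.

\begin{lem}\label{lem:conc}
Let $\cA$ be the event that $|V(t-t')|\le|t-t'|^2/8+\rho$ for all $t,t'\in\cT$.
Under Assumption \ref{as}, if $\max_i|\mu_i|\le2T$, then $P_\mu(\cA^c)\le e^{-T}$.
The same holds for the balanced version.
\end{lem}

Suppose that $\max_i|\mu_i|\le2T$ and that $S\cap\cA$ occurs.
By (\ref{LUV}),
$$
L(t)-L(\that)=\Delta(t)+2\sum_{t'}\widehat w_{t'}V(t-t').
$$
Together with (\ref{Q}) this gives
$$
\tfrac12\Delta(t)-2\rho\le L(t)-L(\that)\le\tfrac32\Delta(t)+2\rho,\qquad t\in\cT .
$$
In particular $L(\that)\le L(t)+2\rho$ for every $t\in\cT$.
By Lemma \ref{lem:net}(a) and (b), $|L(t^0)-L([\muo])|\le1$.
Also $L([\muo])\le L(\muo)$, because $\mu_i\le2T$.

If $\Delta(t^0)>6\rho$, then $L(\that)\le L(t^0)-\rho\le L([\muo])$.
If $\Delta(t^0)\le6\rho$, then $L([\muo])\le L(\that)+11\rho+1$.
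In both cases
\begin{equation}\label{path}
L(\mus)\le L(\muo)\qquad\text{and}\qquad L(\mus)\le\inf_{t\in\cT}L(t)+14\rho .
\end{equation}
The first inequality leads to the dominance result.

\begin{thm}\label{thm:dom}
Under Assumption \ref{as}, in either model and for $m\ge m_0$,
$$
R(\mu,\mus)<R(\mu,\EB)
$$
for every $\mu\in(0,\infty)^m$ in {\rm (P)} and every $\mu\in\mathbb{R}^m$ in {\rm (N)}.
The same holds for the balanced version.
\end{thm}

\begin{proof}
Fix $\mu$ and put $u=\max_i|\mu_i|$.
Let $F=S\setminus\cA$ if $u\le2T$, and $F=S$ if $u>2T$.
Outside $F$ we have $L(\mus)\le L(\muo)$.
On $S$ we have $|\mus|\le CT\sqrt m$, and so $L(\mus)\le H^2$.

If $u\le2T$, then $H\le m^2$ and $P_\mu(F)\le m^{-B_1}$ by Lemma \ref{lem:conc}.
If $u=|\mu_i|>2T$, then $H\le m(1+u^2)$ and $P_\mu(F)\le P_\mu(|y_i|\le u/2)\le e^{-cu}$.
For large $B_1$ we thus have $P_\mu(F)\le H^{-2\kappa-6}$ in both cases.

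We also have $P_\mu(F)\le P_\mu(S)\le\omega(\mu)^2$.
This is trivial in (N).
In (P), the event $S$ implies that all counts are positive on two disjoint members of $\cC$.
The claim then follows from $P_\mu(z_i>0)\le n_i\mu_i$ and a union bound.

The geometric mean of the two bounds is $P_\mu(F)\le\omega(\mu)H^{-\kappa-3}$.
By Theorem \ref{thm:slack},
\[
R(\mu,\mus)\le R(\mu,\muo)+\omega(\mu)H^{-\kappa-1}\le R(\mu,\EB)-\tfrac12\omega(\mu)H^{-\kappa}.\qedhere
\]
\end{proof}

\subsection{Regret under uncertain and general random effects}
The second inequality in (\ref{path}) shows that the same estimator adapts to the prior.

\begin{thm}\label{thm:reg}
Under Assumption \ref{as}, in either model and for $m\ge m_0$,
$$
\sup_{\pi\in\cP_B}\Reg(\pi,\mus)\le C(\log m)^7 .
$$
In {\rm (P)} with $q=1$ and $n_i=1$, the balanced version satisfies $\sup_{\pi\in\cP_B}\Reg(\pi,\mus)\le C(\log m)^3$.
\end{thm}

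Polyanskiy and Wu (2021, Theorem 2) consider Poisson counts whose means are drawn independently from an unknown distribution with tails bounded by $2e^{-s/B}$.
They show that the minimax total regret over all estimators is of exact order $(\log m)^3$.
The second bound in Theorem \ref{thm:reg} is therefore optimal up to a constant factor.

\begin{proof}
Under every $\pi\in\cP_B$, both $P(|\mu_i|>s)$ and $P(|y_i|>s)$ are at most $Ce^{-cs}$.
Let $\mathcal{E}$ be the event that $\max_i|\mu_i|\le T$ and $\max_i|y_i|\le T$.
By (\ref{path}) and Lemma \ref{lem:net}(c),
$$
\E_\pi[L(\mus);\mathcal{E}\cap S\cap\cA]\le r(\pi)+1+14\rho .
$$
In (N) we have $|\EB|\le C|y|$.
In (P) we have $|\EB|\le C\sum_iz_i$, by (\ref{bench}) below.
Hence $\E_\pi L(\mus)^2\le Cm^4$.
The complement of $\mathcal{E}\cap\cA$ has probability at most $Cme^{-cT}\le m^{-4}$, so it contributes at most $C$ by the Cauchy-Schwarz inequality.

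It remains to treat $\mathcal{E}\setminus S$, which is empty in (N).
In (P), put $o_i=\min(1,\mu_i)+1\{z_i>0\}$.
On $\mathcal{E}\setminus S$ we have $\mus=\muo$, and therefore $L(\mus)\le C\{1+T^2(\sum_io_i)^2\}$.

There is a number $\vartheta\ge0$ such that $\E_\pi o_i$ and $P(z_i>0)$ lie in $[c\vartheta,C\vartheta]$ for all $i$.
For (G), take $\vartheta=\E\min(1,u_1)$.
For (U), take $\vartheta=1$, since $\mu_i$ has mean at least $c$ and second moment at most $C$.

On $\mathcal{E}\setminus S$ some cell with $k_a\ge1$ has fewer than $2k_a$ positive counts.
This remains true after any two areas $i,j$ are removed.
The latter event is independent of $(o_i,o_j)$.
Its probability is at most $Ce^{-cm\vartheta}$ by Chernoff's bound, because each such cell has at least $cm$ areas.
Thus
$$
\E_\pi\Big[\Big(\sum_io_i\Big)^2;\mathcal{E}\setminus S\Big]\le C(m\vartheta+m^2\vartheta^2)e^{-cm\vartheta}\le C .
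$$
Altogether $\Reg(\pi,\mus)\le14\rho+CT^2$, which gives both assertions.
\end{proof}

The improvement in Theorem \ref{thm:dom} is substantial when the random effects really are uncertain.
The following result is proved in Appendix A5.

\begin{prop}\label{prop:EB}
Let Assumption \ref{as} hold, and let $\pi$ be a prior of class {\rm (U)} with fixed $\beta$, $\tau>0$ and $0<p<1$.
In either model there is $c_\pi>0$ such that $\Reg(\pi,\EB)\ge c_\pi m$ for all large $m$.
Consequently, for all large $m$,
$$
\int\{R(\mu,\EB)-R(\mu,\mus)\}\,d\pi(\mu)\ge c_\pi m/2 .
$$
\end{prop}

\section{Concluding Remarks}\label{sec:conc}
For regular designs with many areas, the usual EB estimators in the Poisson-gamma and Fay-Herriot models are dominated by estimators that nearly attain the Bayes risk for light-tailed random effects of unknown distribution.
In terms of total mean squared error, a flexible prior therefore need not be paid for when the conjugate prior is correct, or at any other configuration of the means.

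The results have several limits.
The guarantee concerns the sum of the mean squared errors and not each area separately.
We have not quantified $m_0$, and the constants in the proofs are large, so we make no claim for moderate $m$.
The family $\cT_1$ has quasi-polynomial size, and the exponent $7$ is not claimed to be optimal.
We do not show that the empirical uncertain Bayes estimator itself dominates $\EB$.

The binomial-beta model is not covered.
With a fixed common number of trials and no covariates, the Bayes rule for a general prior is not identified (Robbins, 1956), so no estimator can satisfy Theorem \ref{thm:reg} over all random effect distributions.
Whether dominance can be combined with adaptation to uncertain beta priors alone remains open.

\vspace{0.5cm}
\begin{center}{\large\bf Appendix}\end{center}

\noindent
{\bf A1. Proof of Theorem \ref{thm:slack} in the Poisson-gamma model.}\ \
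Write $\la_i=n_i\mu_i$, $\Lambda=\sum_i\la_i$, $Z=\sum_iz_i$ and $d_i(z)=n_i\EB_i$.
Let $e_i$ be the $i$th unit vector.
Put
$$
\alpha_i=\frac{n_im_i}{1+n_i\tau},\qquad b_i=\frac{n_i\tau}{1+n_i\tau},\qquad \zeta(u)=\frac{(1+u)\log(1+u)}{u}.
$$
The function $\zeta$ is smooth on $[0,\infty)$, with $\zeta(0)=1$, $\zeta'(0)=1/2$, $\zeta'>0$ and $\zeta(\infty)=\infty$.
The marginal likelihood is
\begin{equation}\label{lik}
\prod_{i=1}^m\frac{\exp\{-\alpha_i\zeta(n_i\tau)\}}{z_i!}\prod_{l=0}^{z_i-1}(\alpha_i+lb_i),
\end{equation}
and $n_i$ times the rule (\ref{lin}) is $\alpha_i+b_iz_i$.

\medskip\noindent
{\bf Step 1: the total count is preserved.}\ \
Replace $(m_i,\tau)$ by $(e^sm_i,e^s\tau)$ for all $i$, which is possible because of the intercept.
Let $M(s)$ be the resulting value of $\sum_i(\alpha_i+b_iz_i)$.
Direct differentiation shows that the log-likelihood has derivative $Z-M(s)$, and that $0\le M'\le M$.
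Hence moving from $0$ to any real $s$ increases the log-likelihood by at least $Zs-M(0)(e^s-1)$.

Along a maximizing sequence, the upper limit of this quantity is at most zero for every $s$.
Letting $s\to0$ from both sides shows that $M(0)\to Z$.
So the rules along the sequence are bounded, and every limit point satisfies
\begin{equation}\label{bench}
d_i(z)\ge0,\qquad\sum_{i=1}^md_i(z)=Z .
\end{equation}

\medskip\noindent
{\bf Step 2: data with counts zero and one.}\ \
For a function $g$ of $(x,n)$, let $Pg=\sum_i\varpi_ig(x_i,n_i)$, and let $P_Ig$ be its unweighted average over a set of areas $I$.
Call $I$ \emph{representative} if $|P_Ig-Pg|\le\ep_0$ for every $1$-Lipschitz $g$.

Let $I$ be a representative set, of any size $k$ in this step, and let $z$ be its indicator vector.
Reparametrize by
$$
\alpha_i=k\varpi_ie^{f(x_i,n_i)},\qquad f(x,n)=x^t\gamma-\log\frac{1+n\tau}{1+\tau},
$$
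where $\gamma$ differs from $\beta$ only in the intercept.
The log-likelihood is a constant plus $k\cL(\gamma,\tau)$, where
$$
\cL=P_If-P\{e^f\zeta(n\tau)\}+1,\qquad\cL(0,0)=0 .
$$
We claim that, for small enough $\ep_0$,
\begin{itemize}
\item[(i)] $\cL\le C$, and each set $\{\cL\ge-u\}$ lies in a bounded set that does not depend on $m$, $k$ or $I$;
\item[(ii)] every maximizer of $\cL$ has $\tau=0$ and $|\gamma|\le1$.
\end{itemize}
Since $f$ is $(|\gamma|+C)$-Lipschitz,
\begin{equation}\label{Lb}
\cL\le-P(e^f-1-f)-\{\zeta(\underline n\tau)-1\}Pe^f+\ep_0(|\gamma|+C).
\end{equation}
Assumption \ref{as} gives $P(x^t\gamma)^2\ge c|\gamma|^2$ and hence $P|x^t\gamma|\ge c|\gamma|$.
Moreover $e^f-1-f\ge|f|-1$ and $|f-x^t\gamma|\le C$.
For small $\ep_0$ it follows that
$$
\cL\le C-c|\gamma|-\{\zeta(\underline n\tau)-1\}Pe^f .
$$
On $\{\cL\ge-u\}$ this bounds first $\gamma$ and then $\tau$, which proves (i).

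On the bounded set $\{\cL\ge0\}$, inequality (\ref{Lb}) gives $Pf^2+\tau\le C\ep_0$, and hence $|\gamma|\le C\sqrt{\ep_0}$.
The function $\dot f=\partial f/\partial\tau$ is bounded and Lipschitz there.
So on this set
$$
\frac{\partial\cL}{\partial\tau}=(P_I-P)\dot f+P\{(1-e^f\zeta(n\tau))\dot f\}-P\{e^fn\zeta'(n\tau)\}\le C\sqrt{\ep_0}-\underline n/2 .
$$
This is negative for small $\ep_0$, which proves (ii).
We now fix $\ep_0$.

\medskip\noindent
{\bf Step 3: the EB estimator violates a Bayes identity.}\ \
Every Bayes rule $\widetilde d$ for $\la$ satisfies $\widetilde d_j(z)\widetilde d_i(z+e_j)=\widetilde d_i(z)\widetilde d_j(z+e_i)$, because both sides equal $\E[\la_i\la_j|z]$.
We show that $d$ does not.

If $k_0$ is large, then every $I\in\cC$ is representative, and so is $I\cup\{j\}$ for every $j\notin I$.
Indeed, the cells have diameter at most $\ep_0/2$, and the cell proportions of these sets differ from those of $P$ by $O(1/k_0)$.
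Fix $I\in\cC$ with indicator vector $z$, and choose an area $i\in I$.
We shall prove that
\begin{equation}\label{curl}
D_I\equiv\sum_{j\notin I}\big\{d_j(z)d_i(z+e_j)-d_i(z)d_j(z+e_i)\big\}\ge\frac{d_i(z)}2\ge\frac cm .
\end{equation}
In this step, only the constants $c_k$ and $C_k$ depend on $k_0$.

By (ii), the fits at $z$ and at $z+e_j$, $j\notin I$, are Poisson regressions.
Thus $d_l(z)=k\varpi_le^{x_l^t\gamma}$ with $|\gamma|\le1$, and $d_l(z+e_j)=d_l(z)e^{x_l^t\eta_j}$ with $|\eta_j|\le3$.
Subtracting the two score equations gives
$$
\sum_ld_l(z)x_l(e^{x_l^t\eta_j}-1)=x_j .
$$
The matrix $J=\sum_ld_l(z)x_lx_l^t$ has eigenvalues in $[ck,Ck]$.
Multiplying the equation by $\eta_j^t$ gives $|\eta_j|\le C/k$.
Expanding the exponential then gives $\eta_j=J^{-1}x_j+O(k^{-2})$.

The vector $\sum_{j=1}^md_j(z)x_j$ is the first column of $J$, so $\sum_{j=1}^md_j(z)x_i^tJ^{-1}x_j=1$.
Also $\sum_{j=1}^md_j(z)=k$, and the terms with $j\in I$ contribute at most $C_k/m$ to these sums.
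Hence
\begin{equation}\label{curl1}
\sum_{j\notin I}d_j(z)\frac{d_i(z+e_j)}{d_i(z)}\ge\sum_{j\notin I}d_j(z)(1+x_i^t\eta_j)\ge k+1-\frac Ck-\frac{C_k}m .
\end{equation}

Now consider the data $z+e_i$.
By (\ref{lik}), their likelihood is proportional to $(\alpha_i+b_i)e^{k\cL}$, which is at least $c_k$ at $(\gamma,\tau)=(0,1)$.
Along a maximizing sequence, Step 1 gives $\alpha_i+b_i\le k+2$ eventually, and so $\cL\ge-C_k$.
By (i) the sequence is bounded, and $d(z+e_i)$ is the rule at an actual maximizer.

At that maximizer $\alpha_i\le C_k/m$.
Since $\cL\le C$, also $\alpha_i+b_i\ge c_k$.
The score equation for the intercept reads
$$
\sum_l\alpha_l\zeta(n_l\tau)=k+\frac{\alpha_i}{\alpha_i+b_i}.
$$
Since $d_j(z+e_i)=\alpha_j$ for $j\notin I$, and $\zeta\ge1$, we obtain
\begin{equation}\label{curl2}
\sum_{j\notin I}d_j(z+e_i)\le k+C_k/m .
\end{equation}
Choose $k_0$ so large that $C/k\le1/4$ in (\ref{curl1}).
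Then (\ref{curl1}) and (\ref{curl2}) give (\ref{curl}) for large $m$.
From now on $k_0$ is fixed.

\medskip\noindent
{\bf Step 4: construction of $v$.}\ \
With $I$, $z$ and $i$ as in Step 3, define a function $v^I$ by
\begin{gather*}
v^I(z+e_i)=2\sum_{j\notin I}e_j,\qquad v^I(z+e_j)=-e_i\quad(j\notin I),\\
v^I(z)=\sum_{j\notin I}\{d_j(z+e_i)e_i-d_i(z+e_j)e_j\},
\end{gather*}
and $v^I=0$ elsewhere.
Write $\la^I=\prod_{l\in I}\la_l$.
The points $z$, $z+e_j$ and $z+e_i$ have probabilities $\la^Ie^{-\Lambda}$ times $1$, $\la_j$ and $\la_i/2$, respectively.
Hence $\Gamma(v^I)/(\la^Ie^{-\Lambda})$ is the sum over $j\notin I$ of
$$
\la_i\{\la_j-d_j(z+e_i)\}-\la_j\{\la_i-d_i(z+e_j)\}+d_j(z+e_i)\{\la_i-d_i(z)\}-d_i(z+e_j)\{\la_j-d_j(z)\}.
$$
All terms involving $\la$ cancel, and therefore
\begin{equation}\label{sink}
\Gamma(v^I)=D_I\la^Ie^{-\Lambda}.
\end{equation}

This gain is exponentially small in $\Lambda$.
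We use (\ref{bench}) to spread it.
From here on $z$ denotes general data.
Let $g(r)=r!/(r+k+1)!$ for integers $r\ge0$, and $g(r)=0$ for $r<0$.
Put
$$
W(z)=g(Z-k)\sum_{I\in\cC}\prod_{l\in I}z_l .
$$
The sum is at most $\binom Zk$, so $0\le W\le1$.

We use the Poisson identities $\E[F(Z)\prod_{l\in I}z_l]=\la^I\E F(Z+k)$ and $\E[\Lambda F(Z)]=\E[ZF(Z-1)]$.
The first gives $\E W=\omega\,\E g(Z)$.
With $\mathbf{1}$ the vector of ones, (\ref{bench}) and the two identities give
$$
\Gamma(W\mathbf{1})=\E[W(\Lambda-Z)]=\omega\,\E[Zg(Z-1)-(Z+k)g(Z)].
$$
Now $rg(r-1)-(r+k)g(r)$ equals $g(r)$ for $r\ge1$, and equals $g(0)-1/k!$ for $r=0$.
Thus $\Gamma(W\mathbf{1})=\E W-\omega e^{-\Lambda}/k!$.

Finally set
$$
v=W\mathbf{1}+\sum_{I\in\cC}v^I/D_I .
$$
By (\ref{sink}), the second term has gain $\omega e^{-\Lambda}$.
By Jensen's inequality,
$$
\Gamma(v)\ge\E W\ge\omega\,(\Lambda+k+1)^{-k-1}\ge\omega H^{-C}.
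$$
By (\ref{bench}), (\ref{curl}) and $\#\cC\le m^k$, we have $|v|\le m^C$.
Wherever some $v^I$ is nonzero, $W\ge1/(k+2)!$.
Hence $|v|^2\le m^CW$ everywhere, and (\ref{goal}) holds. \hfill$\Box$

\vspace{0.5cm}\noindent
{\bf A2. Proof of Theorem \ref{thm:slack} in the Fay-Herriot model.}\ \
Write $A$ for $\tau$, let $X$ be the design matrix, and put $D={\rm diag}(1/n_i)$ and $N=m-q$.
Choose an $N\times m$ matrix $K$ with
$$
KX=0,\qquad KDK^t=I_N,\qquad KK^t=\Sigma={\rm diag}(l_1,\ldots,l_N).
$$
The $l_j$ are the eigenvalues of a compression of $D^{-1}$, so they interlace the $n_i$.
We have $z=Ky\sim N(\xi,I_N)$ with $\xi=K\mu$.
Since $|\xi|\le C|\mu|$, it suffices to prove (\ref{goal}) with $H=m+|\xi|^2$, and we use this meaning of $H$ in the present proof.
Put
$$
Q_A(z)=\frac12\sum_{j=1}^N\frac{Al_jz_j^2}{1+Al_j},\qquad h_0(A)=\frac12\sum_{j=1}^N\log(1+Al_j).
$$
Let $h=h_0$ for REML, and $h(A)=\frac12\sum_{i=1}^m\log(1+An_i)$ for maximum likelihood.
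By interlacing, $0\le h-h_0\le(q/2)\log(1+A\overline n)$.

By the standard formulas for error contrasts, $\Ah$ attains
$$
\ell(z)=\max_{A\ge0}\{Q_A(z)-h(A)\},
$$
and $\EB=y-DK^t(I_N+\Ah\Sigma)^{-1}z$.
Thus $d=\Ah\Sigma(I_N+\Ah\Sigma)^{-1}z$, which is the gradient of $Q_A$ at $A=\Ah$.
The function $\ell$ is nonnegative, even and convex, and $d=\nabla\ell$ almost everywhere.
Let $b=e^{-\ell}$.
Taking $A=1$ in the definition of $\ell$ gives
\begin{equation}\label{bb}
b\le\min(1,e^{Cm-c|z|^2}),\qquad\text{and hence}\qquad b|z|^2\le Cm .
\end{equation}

\medskip\noindent
{\bf Step 1: transfer by the heat equation.}\ \
Let $f_A$ be the density of $N(0,I_N+A\Sigma)$, so that $\partial f_A/\partial A=\frac12\dv(\Sigma\nabla f_A)$.
Put $M=f_0e^\ell$ and
$$
r_A=f_A/M=e^{Q_A-h_0(A)-\ell}\le C(1+A)^{q/2}.
$$
Define
$$
v_1=\frac12\int_0^\infty\frac{r_A\,\Sigma(I_N+A\Sigma)^{-1}z}{(1+A)^{q+2}}\,dA,\qquad
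a=(q+2)\int_0^\infty\frac{r_A}{(1+A)^{q+3}}\,dA\le C .
$$
For $A'=A+(1+A)/m$ we have $h_0(A')-h_0(A)\le C$ and $Q_{A'}-Q_A\ge c|z|^2/\{m(1+A)\}$.
Comparing $r_A$ with $r_{A'}$ gives $|z|^2r_A\le Cm(1+A)^{1+q/2}$.
The Cauchy-Schwarz inequality then yields
$$
|v_1|^2\le Cm\,a .
$$
We have $Mv_1=-\frac12\int_0^\infty(1+A)^{-q-2}\Sigma\nabla f_A\,dA$.
Integration by parts in $A$ gives $\dv(Mv_1)=M(b-a)$.
Also $\nabla\log M=d-z$.
The function $v_1$ is bounded and locally Lipschitz, and its divergence grows at most linearly.
So Stein's identity applies and gives
$$
\Gamma(v_1)=-\E[\dv(Mv_1)/M]=\E a-\E b .
$$

For $\Ah\le A\le\Ah+1/m$ we have $Q_A\ge Q_{\Ah}$ and $h_0(A)\le h(\Ah)+C$, so $r_A\ge c$.
If $\Ah>0$, the likelihood equation gives $C|z|^2/(1+\Ah)^2\ge cm/(1+\Ah)$.
In all cases, therefore, $1+\Ah\le C(1+|z|^2/m)$ and $a\ge cm^{-1}(1+|z|^2/m)^{-q-3}$.
By Jensen's inequality there is a constant $\kappa_0$ with
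\begin{equation}\label{Ea}
\E a\ge H^{-\kappa_0}.
\end{equation}
It remains to pay for the term $\E b$.

\medskip\noindent
{\bf Step 2: the set where the estimated variance is zero.}\ \
Define a norm by $\|z\|_*^2=\sup_{A>0}Q_A(z)/h(A)$.
Then $c|z|\le\sqrt m\,\|z\|_*\le C|z|$.
The lower bound follows on letting $A\to0$, and the upper bound from $\log(1+u)\ge u/(1+u)$.
We have $\ell=0$ when $\|z\|_*\le1$, and $d=0$ when $\|z\|_*<1$.

Let $\chi=(1-\|z\|_*)_+$.
We claim that for every $s>0$ there is $s'$ such that, for large $m$ and all $\xi$,
\begin{equation}\label{cmp}
\E b\le m^{s'}\E\chi+H^{-s}.
\end{equation}
By (\ref{bb}), $\E b\le e^{Cm-c|\xi|^2}$.
This settles the case $|\xi|^2>C_1m$, for a large constant $C_1$.
So suppose that $H\le(1+C_1)m$.

If $\|z\|_*\ge1+\eta$ with $0<\eta\le1$, choose $A>0$ with $Q_A\ge(1+\eta)h(A)$, and put $A'=A+\eta/(2\overline n)$.
By concavity $h(A')/A'\le h(A)/A$, while $Q_{A'}/A'\ge(Q_A/A)/(1+\eta/2)$.
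Hence $Q_{A'}\ge(1+\eta/3)h(A')$.
Since $h(A')\ge cm\eta$, we get $\ell(z)\ge cm\eta^2$.

Next let
$$
F(u)=P(\|z\|_*\le u)=\int_{\|w\|_*\le1}u^Nf_0(uw-\xi)\,dw .
$$
For $u\ge1/2$, the logarithm of the integrand has second derivative $-N/u^2-|w|^2\ge-Cm$ in $u$.
Integrals of log-convex functions are log-convex, so $\log F(u)+Cmu^2$ is convex on $u\ge1/2$.
Put $u_0=1-m^{-1/2}$.
Apply convexity at the points $u_0$, $u$ and $2u-u_0$, and use $F\le1$.
This gives $F(u)^2\le F(u_0)e^{Cm(u-u_0)^2}$ for $u\ge u_0$.
Also $F(u_0)\le\sqrt m\,\E\chi$.

Take $\eta=C_2\sqrt{(\log m)/m}$.
Then, with $C_3$ depending on $C_2$,
$$
\E b\le F(1+\eta)+e^{-cm\eta^2}\le m^{C_3}(\E\chi)^{1/2}+m^{-cC_2^2}.
$$
Choose $C_2$ large and use $m^{C_3}(\E\chi)^{1/2}\le m^{2C_3+s+1}\E\chi+m^{-s-1}$.
This proves (\ref{cmp}).

\medskip\noindent
{\bf Step 3: two local improvements.}\ \
Let $v_2=z\chi-\nabla\chi$ and $v_3=-bd$.
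Both have squared norm at most $Cmb$.
For $v_2$ this holds because $b=1$ on its support, and for $v_3$ it follows from $|d|\le|z|$ and (\ref{bb}).
Since $v_2^td=0$ almost everywhere, and $\E v_2=\xi\,\E\chi$ by Stein's identity,
$$
\Gamma(v_2)=|\xi|^2\E\chi .
$$
For $v_3$ we have
$$
\Gamma(v_3)=\E[b(|d|^2-\xi^td)]\ge\tfrac12\E[b|d|^2]-\tfrac12|\xi|^2\E b .
$$
By the Gaussian Poincar\'e inequality,
$$
\E[b|d|^2]=4\,\E|\nabla e^{-\ell/2}|^2\ge4\Var(e^{-\ell/2})\ge c\,P(\ell=0)P(\ell\ge1).
$$
Here $P(\ell=0)\ge\E\chi$.
The set $\{\ell<1\}$ is convex and symmetric, so $P(\ell\ge1)$ is smallest at $\xi=0$ (Anderson, 1955).
For $\xi=0$ and $A=m^{-1/2}$, the variable $Q_A$ is a sum of independent $\chi^2_1$ variables with weights of order $m^{-1/2}$, and its mean is at least $h(A)-C$.
The Berry-Esseen theorem gives $P(\ell\ge1)\ge P(Q_A\ge h(A)+1)\ge c$.
Therefore
$$
\Gamma(v_3)\ge c\,\E\chi-\tfrac12|\xi|^2\E b .
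$$

\medskip\noindent
{\bf Step 4: combination.}\ \
By (\ref{cmp}), we can choose first $s_3$ and then $s_2$ such that, with $c$ as in the last display,
$$
cm^{s_3}\E\chi\ge2\E b-\tfrac14H^{-\kappa_0},\qquad
m^{s_2}\E\chi\ge\tfrac12m^{s_3}\E b-\tfrac14H^{-\kappa_0-1}.
$$
Put $v=v_1+m^{s_2}v_2+m^{s_3}v_3$.
Using $|\xi|^2\le H$ and (\ref{Ea}), we obtain
$$
\Gamma(v)\ge\E a+\E b-\tfrac12H^{-\kappa_0}\ge\tfrac12\E(a+b)\ge\tfrac12H^{-\kappa_0}.
$$
Since $|v|^2\le m^C(a+b)$ and $a+b\le C$, condition (\ref{goal}) holds. \hfill$\Box$

\vspace{0.5cm}\noindent
{\bf A3. Proof of Lemma \ref{lem:net}.}

\medskip\noindent
{\bf (The family $\cT_0$).}\ \
With $\varsigma=\tau/(1+\tau)$, the rule (\ref{lin}) equals
$$
(n_i\varsigma y+a_i)/(1-\varsigma+n_i\varsigma),\qquad a_i=(1-\varsigma)m_i .
$$
The denominator lies in $[c,C]$.
Round $\varsigma$ to a grid in $[0,1]$ of mesh $m^{-3}$.

In (N), $a_i=x_i^t\gamma$ with $\gamma=(1-\varsigma)\beta$.
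The least squares weights have bounded ratios, so Assumption \ref{as} gives $|\widehat\beta|\le CT$ when $\max_i|y_i|\le T$.
Round $\gamma$ to a grid of mesh $m^{-3}$ in this ball.

In (P), $a_i=e^{x_i^t\gamma}$ for some $\gamma\in\mathbb{R}^q$.
Truncate the rule at $2T$, and set it to zero for $y>T$.
Then only $\min(a_i,CT)$ matters.
The hyperplanes $x_i^t\gamma=\log(lm^{-3})$, for $i\le m$ and integers $1\le l\le CTm^3$, divide $\mathbb{R}^q$ into at most $m^C$ faces.
On each face, every $\min(a_i,CT)$ varies by at most $m^{-3}$.
Take one $\gamma$ from each face.

In both models we obtain at most $m^C$ rules satisfying (a).
They satisfy (b) because $|\muo-\EB|\le m^{-2}$.

\medskip\noindent
{\bf (The family $\cT_1$).}\ \
Let $p_i(\cdot|\mu_i)$ be the density or mass function of $y_i$.
For a product prior $\pi$, put $f_i=\int p_i(\cdot|\mu_i)d\pi$ and $g_i=\int\mu_ip_i(\cdot|\mu_i)d\pi$.
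For a second prior $\bar\pi$, with corresponding $\bar f_i$ and $\bar g_i$, let
$$
{\rm dist}(\pi,\bar\pi)=\max_i\big(\|f_i-\bar f_i\|_1+\|g_i-\bar g_i\|_1\big).
$$
We first find at most $e^{CT^3}$ product priors supported in $[-T,T]^m$ such that every $\pi\in\cP_B$ is within distance $m^{-2}$ of one of them.

For (G), condition $u_i$ on $|u_i|\le cT$, with $c$ so small that $|\mu_i|\le T$.
Then round $\beta$ to a grid of mesh $m^{-4}$.
For large $B_1$ each operation moves the prior by at most $m^{-3}$.
For fixed $\beta$, both $p_i(\cdot|\mu_i)$ and $\mu_ip_i(\cdot|\mu_i)$ are entire functions of $u_i$ with values in $L^1$.
Their norms are at most $T$ on the truncated range of $u_i$, and at most $e^{CT^2}$ on its Bernstein ellipse with parameter $2$.
So their $j$th Chebyshev coefficients have norm at most $2\min(T,2^{-j}e^{CT^2})$.

It follows that two distributions of $u_i$ whose first $\lceil C'T^2\rceil$ Chebyshev moments agree within $m^{-4}$ give priors at distance at most $m^{-3}$, if $C'$ is a large constant.
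Keep one distribution from each occupied cube of side $m^{-4}$ in the space of moments.
This leaves at most $e^{CT^3}$ priors.

In (N), class (U) is contained in class (G) with a larger $B$.
In (P), the generating function of $z_i$ under (U) is
$$
(1-p)e^{-n_im_i(1-s)}+p\{1+n_i\tau(1-s)\}^{-m_i/\tau}.
$$
It has bounded derivatives in $(\beta,\tau,p)$, including at $\tau=0$, uniformly over complex $|s|\le1+c$.
Also $g_i(y)=(y+1/n_i)f_i(y+1/n_i)$.
By Cauchy's estimate, $f_i$ and $g_i$ are Lipschitz functions of $(\beta,\tau,p)$ with values in $L^1$.
It thus suffices to round these parameters to mesh $m^{-4}$ and then condition on $\mu_i\le T$.

Let $\cT_1$ consist of the Bayes rules of the selected priors.
In (P), set them to zero for $y>T$ and wherever they are undefined.
Then (a) is clear in (P).
In (N) a rule is the ratio of $\int\mu e^{n_i\mu y-n_i\mu^2/2}d\bar\pi_i$ to $\int e^{n_i\mu y-n_i\mu^2/2}d\bar\pi_i$.
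For $|{\rm Im}\,y|\le1/(\overline nT)$, the real part of the denominator is at least $\cos1$ times its value at ${\rm Re}\,y$.
Hence the rule is analytic and bounded by $2T$ on this strip.

To prove (c), let $\bar\pi$ be a selected prior within $m^{-2}$ of $\pi$.
Let $\bar t$ be its Bayes rule, before the modification for $y>T$.
Let $t$ be the Bayes rule of $\pi$ truncated to $[-T,T]$.
For any rule $t'$,
$$
\E_\pi L(t')-\E_\pi|\mu|^2=\sum_i\int\{(t_i')^2f_i-2t_i'g_i\}.
$$
For rules bounded by $T$, the right side changes by at most $CT^2/m$ when $\pi$ is replaced by $\bar\pi$.
Since $\bar t$ minimizes it under $\bar\pi$, we get $\E_\pi L(\bar t)\le\E_\pi L(t)+CT^2/m$.
By Jensen's inequality,
$$
\E_\pi L(t)\le r(\pi)+\sum_i\E_\pi(|\mu_i|-T)_+^2\le r(\pi)+1/2 .
$$
This proves (c). \hfill$\Box$

\vspace{0.5cm}\noindent
{\bf A4. Proof of Lemma \ref{lem:conc}.}\ \
For a fixed difference $h=t-t'$, put $X_i=\mathcal{S}_ih_i(y_i)-\mu_ih_i(y_i)$ and $\sigma_i^2=\E h_i(y_i)^2$.
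The $X_i$ are independent with mean zero, and their sum is $V(h)$.

\medskip\noindent
{\bf (Poisson-gamma model).}\ \
We use only that $|h_i|\le3T$ and that $h_i(y)=0$ for $y>T$.
Then $|X_i|\le CT^2$.
Since
$$
\E[y_i^2h_i(y_i-1/n_i)^2]=\mu_i\E[(y_i+1/n_i)h_i(y_i)^2],
$$
we also have $\E X_i^2\le CT^2\sigma_i^2$.
So $Y_i=\pm X_i-h_i(y_i)^2/8$ satisfies $|Y_i|\le CT^2$, $\E Y_i=-\sigma_i^2/8$ and $\E Y_i^2\le CT^2\sigma_i^2$.
Take $\eta=c/T^2$ with $c$ small, and use $e^u\le1+u+u^2$ for $|u|\le1$.
This gives
\begin{equation}\label{mgf}
\E\exp\big[\eta\{\pm V(h)-|h|^2/8\}\big]\le\exp\Big(-\frac\eta{16}\sum_i\sigma_i^2\Big).
\end{equation}
Markov's inequality and a union bound over at most $e^{CT^3}$ pairs prove the lemma in this case.

\medskip\noindent
{\bf (Balanced version).}\ \
For integers $0\le y\le T$, put $\nu_y=\E N_y$ and $s_y=T/\sqrt{1+\nu_y}$.
Let $\mathcal{H}$ be the set of functions $h$ with $h(y)\in s_y\mathbb{Z}\cap[-3T,3T]$ for $y\le T$ and $h(y)=0$ for $y>T$.
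The sum of the right side of (\ref{mgf}) over $\mathcal{H}$ factorizes as
$$
\prod_{y\le T}\ \sum_{|l|\le3\sqrt{1+\nu_y}}\exp\Big(-\frac{cl^2\nu_y}{1+\nu_y}\Big)\le e^{CT}.
$$
Each factor is bounded, as one sees by treating $\nu_y\le1$ and $\nu_y>1$ separately.
Thus, except with probability $2e^{CT-c\rho/T^2}$, all $h\in\mathcal{H}$ satisfy $|V(h)|\le|h|^2/8+\rho/2$.

The variable $\sum_{y\le T}N_y/(1+\nu_y)$ is a sum over areas of independent variables in $[0,1]$, and its mean is at most $T+1$.
Hence $\sum_{y\le T}N_ys_y^2\le\rho$, except with probability $e^{CT-\rho/T^2}$.

Any difference $h=t-t'$ is the mean of a random element $\widetilde h$ of $\mathcal{H}$, obtained by rounding each $h(y)$ at random to a neighbouring grid point.
The mean of $|\widetilde h|^2$ over this rounding is at most $|h|^2+\sum_{y\le T}N_ys_y^2$.
By linearity of $V$, we get $|V(h)|\le|h|^2/8+\rho$ outside the two exceptional events.
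With $\rho=B_2T^3$ and $B_2$ large, their total probability is at most $e^{-T}$.

\medskip\noindent
{\bf (Fay-Herriot model).}\ \
Put $\ep_i=y_i-\mu_i$.
By Lemma \ref{lem:net}(a) and Cauchy's estimate, $|h_i'(y)|\le CT(T+|y|)$ on the real line.
Hence the event $|\ep_i|>T$ contributes at most $e^{-cT^2}$ to each moment used below.

The function $u(y)=h_i(y)e^{-n_i(y-\mu_i)^2/4}$ is analytic in a strip of half-width $c/T$.
Its $L^2$ norm is at most $CT$ on each horizontal line of the strip.
By the Paley-Wiener theorem, its Fourier transform satisfies $\int|\widehat u(w)|^2e^{c|w|/T}dw\le CT^2$.
Splitting the Plancherel integral at $|w|=T^2$ gives
$$
\int(u')^2\le T^4\int u^2+CT^6e^{-cT}.
$$
For large $B_1$ it follows that
$$
\E h_i'(y_i)^2\le C\int(u')^2+C\,\E[\ep_i^2h_i(y_i)^2]\le CT^4\sigma_i^2+m^{-2}.
$$
Now $X_i=\ep_ih_i(y_i)-h_i'(y_i)/n_i$.
So $Y_i=\{\pm X_i-h_i(y_i)^2/8\}1\{|\ep_i|\le T\}$ satisfies
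$$
|Y_i|\le CT^2,\qquad\E Y_i\le-\sigma_i^2/8+1/m,\qquad\E Y_i^2\le CT^4\sigma_i^2+1/m .
$$
With $\eta=c/T^4$ we obtain $\E\exp(\eta\sum_iY_i)\le C$.
Therefore
$$
P_\mu(\cA^c)\le Ce^{CT^3-c\rho/T^4}+2me^{-cT^2},
$$
which is at most $e^{-T}$ for $\rho=B_2T^7$ with $B_2$ large. \hfill$\Box$

\vspace{0.5cm}\noindent
{\bf A5. Proof of Proposition \ref{prop:EB}.}\ \
The Bayes rule under (U) is
$$
\mut_i(y)=m_i+\frac{n_i\tau}{1+n_i\tau}(y-m_i)\,r_i(y),
$$
where $r_i(y)\in(0,1)$ is the posterior probability that the random effect is present (Sugasawa et al., 2017).
In both models $y\{1-r_i(y)\}\to0$ as $y\to\infty$.
If $\mut_i$ were affine on the sample space, it would therefore equal (\ref{lin}), which contradicts $r_i<1$.

The pairs $(n_i,m_i)$ lie in a compact set, and a limit in probability of affine functions of $y_i$ is affine.
Hence there is $c'>0$ such that $\E_\pi\min\{1,(t_i(y_i)-\mut_i(y_i))^2\}\ge2c'$ for all $i$ and all affine $t_i$.
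For large $m$ the same holds with $c'$ in place of $2c'$ for every $t\in\cT_0$.
Indeed, the modifications made in (P) do not change this minimum when $y_i\le T$, because $\mut_i(y_i)\le T$ there.

By Hoeffding's inequality and $\#\cT_0\le m^C$, with probability tending to one we have both $\max_i|y_i|\le T$ and $\min_{t\in\cT_0}|t-\mut|^2\ge c'm/2$.
On this event, Lemma \ref{lem:net}(b) gives
$$
|\EB-\mut|\ge|[\EB]-\mut|\ge\sqrt{c'm/2}-2/m .
$$
Since $\Reg(\pi,\EB)=\E_\pi|\EB-\mut|^2$, the first assertion follows.
The second then follows from Theorem \ref{thm:reg}. \hfill$\Box$

\vspace{0.5cm}
\begin{center}{\large\bf References}\end{center}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.} {\bf 6}, 170--176.
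\item Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. {\it Ann. Statist.} {\bf 46}, 30--59.
\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Statist.} {\bf 42}, 855--903.
\item Brown, L. D. and Farrell, R. H. (1985). Complete class theorems for estimation of multivariate Poisson means and related problems. {\it Ann. Statist.} {\bf 13}, 706--726.
\item Brown, L. D., Greenshtein, E. and Ritov, Y. (2013). The Poisson compound decision problem revisited. {\it J. Amer. Statist. Assoc.} {\bf 108}, 741--749.
\item Clayton, D. and Kaldor, J. (1987). Empirical Bayes estimates of age-standardized relative risks for use in disease mapping. {\it Biometrics} {\bf 43}, 671--681.
\item Clevenson, M. L. and Zidek, J. V. (1975). Simultaneous estimation of the means of independent Poisson laws. {\it J. Amer. Statist. Assoc.} {\bf 70}, 698--705.
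\item Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. {\it Ann. Statist.} {\bf 40}, 1878--1905.
\item Datta, G. S., Hall, P. and Mandal, A. (2011). Model selection by testing for the presence of small-area effects, and application to area-level data. {\it J. Amer. Statist. Assoc.} {\bf 106}, 362--374.
\item Datta, G. S. and Mandal, A. (2015). Small area estimation with uncertain random effects. {\it J. Amer. Statist. Assoc.} {\bf 110}, 1735--1744.
\item Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it J. Amer. Statist. Assoc.} {\bf 74}, 269--277.
\item Ghosh, M., Hwang, J. T. and Tsui, K.-W. (1983). Construction of improved estimators in multiparameter estimation for discrete exponential families. {\it Ann. Statist.} {\bf 11}, 351--367.
\item Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyv\"arinen's score matching. arXiv:2502.20123.
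\item Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. {\it Ann. Statist.} {\bf 6}, 473--484.
\item Jana, S., Polyanskiy, Y., Teh, A. and Wu, Y. (2023). Empirical Bayes via ERM and Rademacher complexities: the Poisson model. {\it Proc. 36th Conference on Learning Theory}.
\item Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means. {\it Electron. J. Stat.} {\bf 14}, 2272--2297.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.} {\bf 37}, 1647--1684.
\item Johnstone, I. (1984). Admissibility, difference equations and recurrence in estimating a Poisson mean. {\it Ann. Statist.} {\bf 12}, 1173--1198.
\item Kubokawa, T. (1991). An approach to improving the James-Stein estimator. {\it J. Multivariate Anal.} {\bf 36}, 121--126.
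\item Maruyama, Y. and Takemura, A. (2025). A new perspective on dominating the James-Stein estimator. arXiv:2509.17504.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\item Robbins, H. (1956). An empirical Bayes approach to statistics. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 157--163.
\item Shao, P. Y.-S. and Strawderman, W. E. (1994). Improving on the James-Stein positive-part estimator. {\it Ann. Statist.} {\bf 22}, 1517--1538.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.} {\bf 9}, 1135--1151.
\item Sugasawa, S., Kubokawa, T. and Ogasawara, K. (2017). Empirical uncertain Bayes methods in area-level models. {\it Scand. J. Stat.} {\bf 44}, 684--706. arXiv:1510.07361.
\item Trippe, B. L., Deshpande, S. K. and Broderick, T. (2024). Confidently comparing estimates with the c-value. {\it J. Amer. Statist. Assoc.} {\bf 119}, 983--994.
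\end{list}}

\end{document}
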